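# Nearly Tight Bounds for the Payoff Query Complexity of Approximate Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Roth showed that an $\epsilon$-correlated equilibrium of an $n$-player binary-action game can be found with $\tilde O(\log n/\epsilon^5)$ payoff queries, and that $\Omega(\log n)$ queries are necessary. We determine the joint dependence on $n$ and $\epsilon$ in their model, where a query reveals only the payoffs at one pure profile. For all sufficiently small $\epsilon\ge 2^{-n^{1/200}}$, the randomized query complexity is
$$\min\left\{\frac{\log n}{\epsilon^2},\ \frac{n^{5/4}}{\epsilon}\right\}$$
up to a factor polylogarithmic in $1/\epsilon$. For $n\ge\epsilon^{-4}$ it is $\Theta(\log n/\epsilon^2)$. Thus no-regret learning is essentially optimal down to $\epsilon=n^{-5/4}$, and below that accuracy a new cutting-plane algorithm is. The lower bounds place no restriction on the distribution that is output.

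## 1 Preliminaries

A game with $n$ players has exponentially many pure profiles, so an algorithm seeking an equilibrium can afford to inspect very few of them. Goldberg and Roth [10] proved that, for binary actions and fixed $\epsilon<\frac12$, finding an $\epsilon$-correlated equilibrium takes $\Theta(\log n)$ payoff queries. Their upper bound grows like $\epsilon^{-5}$, while their lower bound does not grow as $\epsilon$ shrinks. This paper closes that gap up to logarithmic factors.

We keep their model. A query names one pure profile, and the answer lists the $n$ payoffs at that profile. It does not say what a player would have earned by deviating; learning this for every player takes $n$ further queries. Algorithms may be adaptive and randomized, and only queries are counted. The output may be any distribution, even one of exponentially large support.

**Notation.** Player $i\in[n]$ has $m$ actions and receives $u^i(a)\in[0,1]$ at the profile $a=(a^1,\dots,a^n)$. Except in Section 3.1 we take $m=2$ and call the actions $\pm1$. Profiles are then vertices of a hypercube, and $a\oplus i$ denotes $a$ with the action of $i$ flipped. We write $x_+=\max\{x,0\}$, and $[x]_h$ for the point of $[-h,h]$ nearest to $x$. Unmarked norms are Euclidean or operator norms.

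### 1.1 Approximate equilibria and their query complexity

A distribution $\psi$ over profiles is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if
$$\mathbb E_{a\sim\psi}\big[u^i(f(a^i),a^{-i})-u^i(a)\big]\le\epsilon$$
for every player $i$ and every map $f$ from actions to actions. It is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if this holds for all constant maps. With binary actions an $\epsilon$-CCE is a $2\epsilon$-CE, so our bounds apply to both notions.

Let $\mathrm{QC}(n,\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-CE of every $n$-player binary-action game with probability at least $\frac23$.

### 1.2 Related work

The closest work is [10]. Its upper bound improves to $O(\log n/\epsilon^2)$ if the players run the bandit algorithm of Auer et al. [2]; we recall this in Section 2.1. We know of no better published upper bound in this model.

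Babichenko and Barman [3] proved an exponential lower bound for finding an exact CE deterministically. Hart and Nisan [12] extended it to deterministic approximation. They also treated randomized algorithms with exponentially small $\epsilon$, charging them for the support of the output. We borrow their device of closing the queried set and bounding the closure by edge isoperimetry. Peng and Rubinstein [17] and Dagan et al. [9] obtained query bounds nearly linear in the number of actions, with exponential dependence on $1/\epsilon$.

Several lower bounds are known for support size. Arieli and Babichenko [1] proved $\Omega(\log n)$ for binary actions. Balko and Čížek proved $\Omega(\log n/(\epsilon^2\log(1/\epsilon)))$ for uniform distributions on multisets (see [4, Theorem 18]). Soleymani et al. [18] settled the two-player case. These results do not bound $\mathrm{QC}$, since an algorithm need not query the support of its output.

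Papadimitriou and Roughgarden [16] turned the existence proof of Hart and Schmeidler [13] into a cutting-plane algorithm, and Jiang and Leyton-Brown [14] made its cuts correspond to pure profiles. Our algorithm follows this scheme, with approximate centre-of-gravity cuts as in [5]. The algorithms of [14, 16] require exact expected payoffs at mixed profiles, which are unavailable here.

### 1.3 Our results and techniques

**Theorem 1** *There are constants $c,C,\epsilon_0>0$ such that, whenever $2^{-n^{1/200}}\le\epsilon\le\epsilon_0$,*
$$\frac{c}{\log^{61}(1/\epsilon)}\min\left\{\frac{\log n}{\epsilon^2},\frac{n^{5/4}}{\epsilon}\right\}\ \le\ \mathrm{QC}(n,\epsilon)\ \le\ C\min\left\{\frac{\log n}{\epsilon^2},\frac{n^{5/4}\log(1/\epsilon)}{\epsilon}\right\}.$$
*If $n\ge\epsilon^{-4}$, then $\mathrm{QC}(n,\epsilon)=\Theta(\log n/\epsilon^2)$.*

In particular, for each fixed $\alpha>0$, accuracy $n^{-\alpha}$ takes $\tilde\Theta(n^{\min\{2\alpha,\,\alpha+5/4\}})$ queries. The new parts of the theorem are the lower bounds and the second term of the upper bound. We have not optimized the power of the logarithm.

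Section 2 treats $n\ge\epsilon^{-4}$. Section 3.1 gives the new algorithm, which extends to coarse correlated equilibria with $m$ actions. Reading the cut defined by a sampled profile costs about $n$ queries. The value of that cut is governed by a quadratic form in the players' regrets, which can be estimated from a few coordinates. This lets us decide whether to read the cut using $O(n^{1/4})$ queries on average.

Section 3.2 gives the matching lower bound. In the hard game, the players' gains from deviating have a positive sum at all profiles except rare *sinks*. Ignoring logarithms, sinks have density $n^{3/4}\epsilon$, testing a profile for being a sink takes $n$ queries, and $n$ sinks must be found. Together these give $n^{5/4}/\epsilon$. Small hidden biases prevent the algorithm from placing its output on unexplored profiles.

## 2 Bounds for the query complexity at moderate accuracy

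### 2.1 Upper bound

The following is a known consequence of bandit learning.

**Proposition 1** $\mathrm{QC}(n,\epsilon)=O(\log n/\epsilon^2)$.

**Proof.** The algorithm Exp3.P observes only the payoff of the action it plays. With two actions and $T$ rounds, its regret against adaptive opponents is $O(\sqrt{T\log(2/\gamma)})$ with probability $1-\gamma$ ([2]; see [7, Section 3.2]). Let every player run it with $\gamma=1/(3n)$. Each round costs one query. After $O(\log n/\epsilon^2)$ rounds, the empirical distribution is an $(\epsilon/2)$-CCE with probability at least $\frac23$. $\square$

### 2.2 Lower bound

By Yao's principle, in both lower bounds it suffices to consider a deterministic algorithm $\mathcal A$ on a random game. We assume that $\mathcal A$ never repeats a query. We write $Q$ for its set of queries and $\psi$ for its output.

**A distribution over payoff functions.** We use a sparse, low-bias version of the player types of [10]. Let $b=16\epsilon$. Independently for each player, let $\beta_i$ be $b$ or $-b$ with probability $\frac1{20}$ each, and $0$ otherwise. Given $\beta$, the payoffs $u^i(a)$ are independent Bernoulli variables with means $\frac12+\beta_ia^i$.

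**Theorem 2** *There is $c>0$ such that, for $\epsilon\le\frac1{64}$ and $n\ge\epsilon^{-4}$, an algorithm making $T\le c\ln n/\epsilon^2$ queries finds an $\epsilon$-CE of this game with probability $o(1)$ as $n\to\infty$, uniformly in $\epsilon$.*

**Proof.** The answers have the following two properties with probability $1-o(1)$.

(i) Every $a\in Q$ satisfies $\frac1n\sum_i(u^i(a)-\frac12)\le b/4$. Indeed, with probability $1-o(1)$ at most $n/8$ biases are nonzero. By Hoeffding's inequality, each query then violates the bound with probability at most $e^{-8n\epsilon^2}\le e^{-8\sqrt n}$.

(ii) For every $i$ and $s=\pm1$, the posterior probability that $\beta_i=sb$ is at least $n^{-1/2}/20$. Indeed, each query changes the log-likelihood ratio of $sb$ against $0$ by $O(b)$, with conditional mean $O(b^2)$. For small $c$, Azuma's inequality bounds the final log-ratio by $\frac14\ln n$ in absolute value, except with probability $n^{-2}$. A union bound gives (ii).

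Fix answers with these properties. Let $R_i^s$ be the gain of $i$ from always playing $s$ against $\psi$. Let $\bar R_i^s$ be its expectation given the answers and $\beta_i=sb$. With $w^i(a)=(u^i(a)-\frac12)\mathbf 1[a\in Q]$,
$$\bar R_i^{+}+\bar R_i^{-}=\mathbb E_\psi\big[w^i(a\oplus i)-w^i(a)+b\,\mathbf 1[a\oplus i\notin Q]+b\,\mathbf 1[a\notin Q]\big].$$
A profile has at most $T$ queried neighbours. By (i), the average of this expression over $i$ is therefore at least $\frac34b-T/n\ge b/2$. The expression never exceeds $2$, so it is at least $b/4$ for at least $bn/8\ge2n^{3/4}$ players. Each of these players has an $s$ with $\bar R_i^s\ge2\epsilon$.

Given also that $\beta_i=sb$, the variable $V=R_i^s-\bar R_i^s$ is a linear combination of independent centred Bernoulli variables with parameters in $[\frac14,\frac34]$. Hence $\mathbb EV^4\le3(\mathbb EV^2)^2$, and Hölder's inequality gives
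$$(\mathbb EV^2/3)^{1/2}\le\mathbb E|V|=2\,\mathbb EV_+\le2\big(\mathbb EV^2\cdot\Pr[V>0]\big)^{1/2}.$$
So $\Pr[V\ge0]\ge\frac1{12}$. By (ii), each of these players can gain $2\epsilon$ with posterior probability at least $n^{-1/2}/240$. The posterior is a product over players, because the prior is and the answers constrain each player separately. Thus $\psi$ is an $\epsilon$-CE with posterior probability at most $e^{-n^{1/4}/120}$. $\square$

## 3 Bounds for the query complexity at high accuracy

### 3.1 Upper bound

Let each player have $m\ge2$ actions, and put $D=nm$. The *regret vector* $\rho(a)\in[-1,1]^D$ has coordinates $\rho_{ij}(a)=u^i(j,a^{-i})-u^i(a)$. Reading one coordinate takes at most two queries.

For a positive vector $y$ in the probability simplex $\Delta\subset\mathbb R^D$, let $P_y$ be the product distribution in which $i$ plays $j$ with probability proportional to $y_{ij}$. Resampling a player's action leaves $P_y$ unchanged, so, as in [13, 16],
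$$\mathbb E_{a\sim P_y}\langle y,\rho(a)\rangle=0.\tag{1}$$
Let $\nu$ be the probability measure on $\Delta$ with density proportional to $\prod_l y_l$. For a set $S$ of profiles, put
$$\mathcal K(S)=\{y\in\Delta:\ \langle y,\rho(a)\rangle\ge\epsilon/2\text{ for all }a\in S\}.$$

We use the following facts about log-concave distributions. For the first three see [15, Section 5]; the last is the Brascamp–Lieb inequality [6].

- Linear images of log-concave distributions are log-concave.
- A log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr[\xi\ge0]\le1-1/e$ and $\Pr[\xi\ge t]\le e^{1-t}$.
- A nonnegative log-concave variable satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$.
- Under a density $e^{-V}$ on a convex set, with $\nabla^2V\succ0$, we have $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$.

**Proposition 2** *Let $\epsilon\le1$, and suppose that no distribution on $S$ is an $\epsilon$-CCE. Then $\nu(\mathcal K(S))\ge(\epsilon/4)^{2D}$. The mean $\bar y$ and covariance $\Sigma$ of $\nu$ conditioned on $\mathcal K(S)$ satisfy $\Sigma\preceq2\operatorname{diag}(\bar y)^2$.*

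**Proof.** By the minimax theorem, some $y^*\in\Delta$ has $\langle y^*,\rho(a)\rangle>\epsilon$ for all $a\in S$. So $\mathcal K(S)$ contains the image of $\Delta$ under $y\mapsto(1-\frac\epsilon4)y^*+\frac\epsilon4y$. This map multiplies volume by $(\epsilon/4)^{D-1}$ and the density by at least $(\epsilon/4)^D$, which proves the first claim.

For the second, apply the Brascamp–Lieb inequality in the affine hull of $\Delta$, with $V=-\sum_l\ln y_l$ and $f=\langle v,y\rangle$. The integrand is the supremum of $\langle v,w\rangle^2/\sum_l(w_l/y_l)^2$ over tangent vectors $w$. This is at most $\sum_lv_l^2y_l^2$ by Cauchy–Schwarz. Finally, $\mathbb Ey_l^2\le2\bar y_l^2$. $\square$

Put $s(a)=(\rho(a)^\top\Sigma\rho(a))^{1/2}\le1$ and $s_0=D^{-3/4}$.

**Proposition 3** *Given $\bar y,\Sigma$ as above and a profile $a$, there is a randomized screening procedure that makes $O(D^{1/4})$ queries in expectation and accepts $a$ with probability between $(s(a)+s_0)/6$ and $4(s(a)+s_0)$.*

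**Proof.** Write $\rho=\rho(a)$ and $s=s(a)$. For $\theta\in(0,1]$, let $d=20\theta^{-4/3}$ and $q_l=\min\{1,d\bar y_l\}$. Read each coordinate $l$ independently with probability $q_l$. Set $\hat\rho_l=\rho_l/q_l$ if it is read, and $\hat\rho_l=0$ otherwise. A *$\theta$-trial* forms two independent such vectors and says yes if $\hat\rho^\top\Sigma\hat\rho'\ge\theta^2/2$. Its expected cost is $O(d)$, and its statistic has mean $s^2$.

To bound the variance, let $C_{ll'}=\Sigma_{ll'}/(\bar y_l\bar y_{l'})$ and $w_l=\bar y_l\rho_l$. Then $0\preceq C\preceq2I$ and $w^\top Cw=s^2$. The variance $v_l$ of $\bar y_l\hat\rho_l$ is zero if $q_l=1$, and is otherwise at most $\bar y_l/d\le d^{-2}$. Hence $\sum_lv_l^2\le d^{-3}$. Using $v_lv_{l'}\le(v_l^2+v_{l'}^2)/2$, the variance of the statistic is
$$2\sum_lv_l(Cw)_l^2+\sum_{l,l'}C_{ll'}^2v_lv_{l'}\ \le\ \frac{4s^2}{d^2}+\frac4{d^3}\ \le\ \frac{s^2\theta^2}{100}+\frac{\theta^4}{2000}.$$
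By Chebyshev's inequality, a trial says yes when $s\ge\theta$, and no when $s\le\theta/2$, except with probability $\frac1{16}$. The majority of $2j+1$ trials errs with probability at most $4^{-j}$.

The procedure accepts outright with probability $s_0$. In addition, for each $j\ge1$ with $\theta_j=2^js_0\le1$, it runs $2j+1$ independent $\theta_j$-trials with probability $\theta_j$, and accepts if most say yes. Its expected cost is
$$\sum_jO\big(j\,\theta_j^{-1/3}\big)=O\big(s_0^{-1/3}\big)=O\big(D^{1/4}\big).$$
It accepts with probability at most $s_0+\sum_{\theta_j<2s}\theta_j+\sum_j4^{-j}\theta_j\le2s_0+4s$. If $s<2s_0$, outright acceptance gives the lower bound. Otherwise some $\theta_j$ lies in $(s/2,s]$, and that level accepts with probability at least $s/4\ge(s+s_0)/6$. $\square$

```
SCREENED CUTS
Start with S empty. While no distribution on S is an ε-CCE:
  1. Compute the mean ȳ and covariance Σ of ν conditioned on K(S).
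  2. Draw a profile a from P_ȳ.
  3. Screen a as in Proposition 3.
  4. If a is accepted, read all of ρ(a) and add a to S.
Output an ε-CCE supported on S.
```
Figure 1: A cutting-plane algorithm that screens each cut before reading it

**Theorem 3** *For $\epsilon\le1$, Algorithm* SCREENED CUTS *(Figure 1) finds an $\epsilon$-CCE of any $n$-player, $m$-action game with probability $1$. Its expected number of queries is*
$$O\left(\Big(\frac{(nm)^{5/4}}{\epsilon}+(nm)^2\Big)\log\frac4\epsilon\right).$$

**Proof.** In an iteration, write $s=s(a)$ and $g=\langle\bar y,\rho(a)\rangle$. Give the iteration the credit
$$\gamma=\frac{(\epsilon/2+s/4-g)_+}{20(s+s_0)}$$
if $a$ is accepted, and $\gamma=0$ otherwise.

We claim that the iteration multiplies $\nu(\mathcal K(S))$ by at most $e^{-\gamma}$. Assume $\gamma>0$. If $s=0$, the remaining measure is zero. Otherwise the remaining fraction is $\Pr[\xi\ge t]$, where $t=(\epsilon/2-g)/s>-\frac14$ and $\xi$ is log-concave with mean $0$ and variance $1$. This fraction is at most
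$$\min\{0.89,\ e^{1-t}\}\le e^{-(t+1/4)/20}\le e^{-\gamma}.$$
By Proposition 2, the iterations before the last have total credit at most $2D\ln(4/\epsilon)$. The last has credit at most $D$.

Now condition on the past. By Proposition 3 and (1), an iteration has expected credit at least $(\epsilon/2+\mathbb Es/4)/120$. Its expected cost is
$$O\big(D^{1/4}+D\,\mathbb E[s+s_0]\big)=O\big(D^{1/4}+D\,\mathbb Es\big),$$
which is $O(D^{1/4}/\epsilon+D)$ times its expected credit. Summing over iterations gives the query bound. The expected number of iterations is $O(D\epsilon^{-1}\log(4/\epsilon))$, so the algorithm halts almost surely. $\square$

The iteration count shows that the exponent $5/4$ is specific to the oracle of [10]. If one query returned the whole vector $\rho(a)$, then $\tilde O(n/\epsilon)$ queries would already suffice. The lower bound must therefore make regret vectors expensive to learn.

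### 3.2 Lower bound

In this section there are $2n$ players, divided into a set $B$ of $n$ *biased* players and a set $P$ of $n$ *balancing* players. Put $L=\lceil\log_2(1/\epsilon)\rceil$ and assume that
$$\epsilon\le n^{-5/4},\qquad L\le n^{1/100}.\tag{2}$$
In particular $L\ge\log_2n$. We take $n$ large. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $\epsilon$.

**Notation.** The algorithm $\mathcal A$ makes at most $T=\lfloor n^{5/4}/(\epsilon L^{60})\rfloor$ queries. We set
$$\sigma=n^{-1/4}L^{-2},\qquad h=\sqrt n\,\epsilon L^5,\qquad b=\epsilon L^{17},\qquad p=n^{3/4}\epsilon L^{17},$$
and $\tau=\frac1{16}$, $\ell=200L$, $M=2^{L^3}$. Then $p=o(1)$, $\log_2T\le2L$, and
$$p\sigma=hL^{10},\qquad b\sqrt n=hL^{12},\qquad Tb^2\le L^{-26},\qquad pT\le n^2L^{-43}.\tag{3}$$
Any $3T$ Hamming balls of radius $5\ell$ contain at most $M$ profiles in total.

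We need two constructions of a standard kind. They are proved in the appendices.

**Lemma 1** *There is a constant $\delta\in(0,\frac14]$ with the following property. For large $n$ and $k=\lfloor\delta n\rfloor$, some matrix $H$ with $n$ columns has orthonormal rows indexed by $0,\dots,k$, row $0$ equals $\mathbf 1/\sqrt n$, and any $2\delta n$ or fewer columns form a matrix of norm at most $\frac1{10}$.*

**Lemma 2** *There are distributions $\pi_c$, for $c\in[h,3h]$, such that:*

*(a) $\pi_c$ puts mass at least $1-p$ on $c$, and the rest on a fixed set of $L^3+1$ points in $[3h,\sigma]$;*

*(b) all $\pi_c$ have the same mean $\mu\le2p\sigma$;*

*(c) $\mathrm{KL}\big(\pi_c*N(0,\tau^2)\,\big\|\,\pi_{2h}*N(0,\tau^2)\big)\le1/M$.*

A *table* assigns a real number $U^i(a)$ to each profile and each player of a group. A *field* assigns a vector in $\mathbb R^{k+1}$ to each profile. Write $r^i(a)=U^i(a\oplus i)-U^i(a)$. For tables $U_P$ and $U_B$, define
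$$(AU_P)(a)=\tfrac14H\,(r^i(a))_{i\in P},\qquad (A_0U_B)(a)=\frac1{4\sqrt n}\sum_{i\in B}r^i(a).$$
Both linear maps have norm at most $\frac12$. For a field $\lambda$, with $v(a)=H^\top\lambda(a)$, we have
$$(A^\top\lambda)^i(a)=\tfrac14\big(v_i(a\oplus i)-v_i(a)\big).$$
A *$P$-edge* is an edge $e=\{a,a\oplus i\}$ with $i\in P$. For such an edge let $\nabla_e\lambda=|v_i(a\oplus i)-v_i(a)|$.

We use the edge-isoperimetric inequality [11]: any $N$ vertices of a hypercube span at most $\frac12N\log_2N$ edges.

**Proposition 4** *Let $\lambda$ be a field supported on at most $M$ profiles. Let $E$ be a set of edges, at most $\delta n$ of which meet any profile of the support. Then $\sum_e(\nabla_e\lambda)^2\ge\frac12\|\lambda\|^2$, where the sum is over $P$-edges outside $E$.*

**Proof.** By isoperimetry, the support can be ordered so that each profile has at most $\log_2M\le\delta n$ later neighbours. Call an entry $v_i(a)$ *weak* if its edge lies in $E$ or leads to a later profile, and *strong* otherwise.

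By Lemma 1, the weak entries have total norm at most $\|\lambda\|/10$. Since $\|v\|=\|\lambda\|$, the strong entries have norm at least $\sqrt{0.99}\,\|\lambda\|$. The nonzero strong entries lie on distinct edges outside $E$, and each edge carries at most two weak entries. By the triangle inequality, the sum is at least $(\sqrt{0.99}-\sqrt2/10)^2\|\lambda\|^2\ge\frac12\|\lambda\|^2$. $\square$

With $E=\emptyset$ this gives $\|A^\top\lambda\|^2\ge\|\lambda\|^2/16$. Since $0\preceq I-AA^\top\preceq I$, every field supported on at most $M$ profiles satisfies
$$\|(I-AA^\top)\lambda\|^2\le\tfrac{15}{16}\|\lambda\|^2.\tag{4}$$

**A distribution over payoff functions.** All draws below are independent, except that the law of $Y$ depends on $\beta$.

1. Draw $\beta$ uniformly from $\{-b,b\}^B$. Draw tables $X$ for $B$ and $G$ for $P$ with standard Gaussian entries. For $i\in B$, set $U^i(a)=X^i(a)+\beta_ia^i$. Then
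$$A_0U_B=A_0X-t,\qquad\text{where }t(a)=\frac1{2\sqrt n}\sum_{i\in B}\beta_ia^i.$$

2. At each profile, put $c(a)=2h+[t(a)]_h$. Draw $Y(a)\sim\pi_{c(a)}$, $\chi(a)\sim\mathrm{Bernoulli}(p)$ and $\zeta(a)\sim N(0,I_k)$. Call $a$ a *sink* if $\chi(a)=1$. With $e_0$ the unit vector of coordinate $0$, define the fields
$$Z(a)=\chi(a)\big(-\mu/p,\ \sigma\zeta(a)\big),\qquad z=(Y-A_0X)\,e_0+Z.$$

3. Set $U_P=FG+\Phi z$, where
$$F=(I-A^\top A)^\ell,\qquad\Phi=A^\top\sum_{j=0}^{\ell-1}(I-AA^\top)^j.$$

4. The payoffs are $u^i(a)=\frac12+[U^i(a)]_{L^4}/(2L^4)$.

We call $(\beta,X,Y,\chi,\zeta)$ the *hidden variables*. We let queries return the unclipped values $U^i(a)$, which only helps $\mathcal A$.

Step 3 performs $\ell$ steps of gradient descent from $G$ towards a solution of $AU_P=z$. Summing geometric series gives
$$\Phi A=I-F,\qquad AU_P-z=(I-AA^\top)^\ell(AG-z).\tag{5}$$
The matrix $F$ is symmetric and invertible, $\|F\|\le1$, and $\|\Phi\|\le\ell$. Given $\beta$, the entries of $U$ at $a$ depend only on variables drawn at profiles within distance $2\ell$ of $a$.

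**A certificate of failure.** Call $x\in\mathbb R^k$ *admissible* if $\|\sqrt n\,H^\top(0,x)\|_\infty\le1$; this implies $\|x\|\le1$. For $i\in B$ let $K_i=\mathbb E_\psi[a^ir^i(a)]$, and define
$$\Psi(x)=\mathbb E_\psi\Big[Y-t+\chi\cdot\big(\sigma\langle x,\zeta\rangle-\mu/p\big)\Big]+\frac1{4\sqrt n}\sum_{i\in B}|K_i|.$$
The function $\Psi$ is determined by $\psi$ and the hidden variables.

**Proposition 5** *W.h.p., if $\psi$ is an $\epsilon$-CE then $\Psi(x)<h$ for every admissible $x$.*

**Proof.** Condition on $\beta$. By Lemma 2(b), $z$ has mean zero. Every unit linear functional of $z$ is $O(1)$-subgaussian: it is the sum of a Gaussian, a weighted sum of independent bounded variables, and a conditionally Gaussian term.

By (4), each row of $(I-AA^\top)^\ell$ has norm at most $(15/16)^{100L}\le\epsilon^9$. So each coordinate of $AU_P-z$ exceeds $n\epsilon^9$ in absolute value with probability $e^{-\Omega(n^2)}$. A union bound shows that w.h.p.
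$$\|(AU_P)(a)-z(a)\|\le\epsilon\quad\text{for every }a.\tag{6}$$

Next we bound the effect of clipping. Let $\mathrm{ex}(a)$ be the total amount clipped from $U^i(a)$ and $U^i(a\oplus i)$, summed over all $i$. Each entry of $U$ is $O(L)$-subgaussian about a mean of size at most $b$, so $\mathbb E\,\mathrm{ex}(a)\le e^{-\Omega(L^6)}$ for fixed $a$.

Draw $a^*\sim\psi$. Let $\mathcal E_a$ be the event that $a^*$ or some query lies within distance $5\ell$ of $a$. Until this first happens, the answers depend only on variables at distance more than $3\ell$ from $a$. Hence $\mathcal E_a$ is independent of $\mathrm{ex}(a)$, and
$$\mathbb E\,\mathrm{ex}(a^*)\le\sum_a\Pr[\mathcal E_a]\,\mathbb E\,\mathrm{ex}(a)\le Me^{-\Omega(L^6)}.$$
By Markov's inequality, w.h.p. $\mathbb E_\psi\mathrm{ex}\le\epsilon$.

Suppose now that $\psi$ is an $\epsilon$-CE. Measured in $U$, every deviation gains at most $\epsilon'=3L^4\epsilon$. For $i\in P$, always flipping shows that $\mathbb E_\psi r^i\le\epsilon'$. For $i\in B$, the two constant deviations gain $\frac12(\mathbb E_\psi r^i\pm K_i)$, so $\mathbb E_\psi r^i+|K_i|\le2\epsilon'$.

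Weight the inequalities for $P$ by the coordinates of $\sqrt n\,H^\top(1,x)$, which lie in $[0,2]$. Add those for $B$ and divide by $4\sqrt n$. This gives
$$\mathbb E_\psi\big[\langle(1,x),AU_P\rangle+A_0U_B\big]+\frac1{4\sqrt n}\sum_{i\in B}|K_i|\le\sqrt n\,\epsilon'.$$
Replacing $AU_P$ by $z$ turns the left side into $\Psi(x)$. By (6), $\Psi(x)\le\sqrt n\,\epsilon'+2\epsilon<h$. $\square$

**Opened profiles.** Adapting the closure of [12], we maintain a set $O$ of *opened* profiles, initially empty. An edge is *exposed* if both its ends are in $Q$ or at least one is in $O$. After each query is named, we open profiles with more than $\delta n$ exposed edges, one at a time, until no unopened such profile remains.

When a profile is opened, each of its exposed edges lies inside $Q$ or leads to a previously opened profile. By isoperimetry,
$$\delta n|O|\le T\log_2T+\tfrac12|O|\log_2|O|.$$
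While $|O|\le M$, the last term is at most $\delta n|O|/2$. Since $O$ grows one profile at a time, at all times
$$|O|\le4TL/(\delta n)\le T.\tag{7}$$

**A simulator.** We show that the queries can be answered from the exact values of $z$ on $O$ and noisy values elsewhere.

Let $\hat X,\hat Y,\hat Z$ be $X,Y,Z$ with independent $N(0,\tau^2)$ noise added to every coordinate. The field $(\hat Y-A_0\hat X)e_0+\hat Z$ equals $z$ plus Gaussian noise of covariance at most $\frac94\tau^2I\preceq\frac1{64}I$. By adding independent Gaussian noise of its own, the simulator obtains
$$\tilde z=z+\xi/8,$$
where $\xi$ is a standard Gaussian field independent of the hidden variables. The simulator is given all of $\hat X$. It reads $\hat Y(a)$ and $\hat Z(a)$ only when it needs them.

On a new query it updates $Q$ and $O$, and then takes three steps.

1. It reads and returns the entries of $U_B$ at the query.

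2. At each newly opened $a$, it reads $\hat Y(a)$ and $\hat Z(a)$. It then reads $Y(a)-c(a)$, $\chi(a)$, $Z(a)$, and the entries $U^i(a),U^i(a\oplus i)$ for $i\in B$. It takes the value of $z(a)$ to be
$$\big(2h+Y(a)-c(a)-(A_0U_B)(a)\big)e_0+Z(a).\tag{8}$$
This is correct whenever $|t(a)|\le h$.

3. Let $z^\circ$ consist of these values on $O$ and of $\tilde z$ on the complement $\bar O$. The simulator treats the restriction of $R=U_P-\Phi z^\circ$ to $Q$ as a centred Gaussian vector with covariance
$$C=(F^2)_{QQ}-\tfrac1{64}\Phi_{Q\bar O}\Phi_{Q\bar O}^\top,$$
where subscripts select the rows and columns belonging to those profiles. It recomputes $R$ at earlier queries from its earlier answers, draws $R$ at the new query from the conditional law, and returns $R+\Phi z^\circ$ there.

In total it reads at most $3nT$ entries of $U_B$. It reads $\hat Y,\hat Z$ only on $O$ and within distance $2\ell$ of $Q$, hence at fewer than $M$ profiles.

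**Proposition 6** *The matrix $C$ is positive definite. If the true $z(a)$ is used in place of (8), then the hidden variables and the simulated answers have the same joint law as in the real game.*

**Proof.** Let $y$ be a table for $P$ supported on $Q$. Let $\lambda=\Phi^\top y$, and let $\lambda'$ be $\lambda$ set to zero on $O$. By (5), $A^\top\lambda=y-Fy$.

An unexposed $P$-edge $e=\{a,a\oplus i\}$ has no end in $O$ and has an end, say $a$, outside $Q$. Hence $\nabla_e\lambda'=\nabla_e\lambda=4|(Fy)^i(a)|$. Proposition 4, with $E$ the set of exposed edges, gives $\|\lambda'\|^2\le32\|Fy\|^2$. Therefore $y^\top Cy\ge\frac12\|Fy\|^2$, which proves the first claim.

Condition on the hidden variables, and write $W=U_P-\Phi z$. In the real game $W\sim N(0,F^2)$. Let $\mathcal N_{Q,O}$ be the centred Gaussian law of a pair $(W_Q,\xi_{\bar O})$ with covariance
$$\begin{pmatrix}(F^2)_{QQ}&\frac18\Phi_{Q\bar O}\\[2pt] \frac18\Phi_{Q\bar O}^\top&I\end{pmatrix}.$$
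This law exists because $C\succ0$. Under it, $R=W_Q-\frac18\Phi_{Q\bar O}\xi_{\bar O}$ has covariance $C$ and is independent of $\xi_{\bar O}$.

We show by induction that, given the simulated answers $W_Q$, the vector $\xi_{\bar O}$ has its conditional law under $\mathcal N_{Q,O}$. The answers determine the next sets $Q'\supseteq Q$ and $O'\supseteq O$. The laws $\mathcal N_{Q,O}$ and $\mathcal N_{Q',O'}$ have the same marginal on $(W_Q,\xi_{\bar O'})$. Step 3 draws the new entries of $W$ from their $\mathcal N_{Q',O'}$-conditional law given this pair.

Thus, given $W_Q$, the new entries and $\xi_{\bar O'}$ jointly have their conditional law under $\mathcal N_{Q',O'}$. This continues the induction. It also shows that the new answer has the same conditional law as under $N(0,F^2)$. $\square$

The next two propositions concern the simulator as defined, using (8). At the end of the run, let $\omega=\psi(\bar O)$, and let $\psi^u$ be $\psi$ conditioned on $\bar O$. Statements about $\psi^u$ are omitted when $\omega=0$.

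**Proposition 7** *W.h.p., $|t(a)|\le h$ for all $a\in O$, and*
$$|\mathbb E_{\psi^u}t|\le h,\qquad\sum_{i\in B}|K_i|\ge bn\omega/16.$$

**Proof.** Let the *view* $\mathcal V$ consist of the following data:

- $\hat X,\chi,\zeta,\hat Z$ and the simulator's own randomness;
- everything that the simulator reads;
- the residuals $X^i(a)-\mathbb E[X^i(a)\mid\hat X]$ at all entries of $U_B$ that it does not read.

The first item is independent of $\beta$. Given $\beta$ and the first two items, the unread residuals are independent $N(0,\frac1{257})$ variables, so they add no information. We bound $I(\beta;\mathcal V)$ by the chain rule, comparing each new reading with a law that does not depend on $\beta$.

Given $\beta$ and the past, a new entry of $U_B$ is Gaussian with variance $\frac1{257}$, and $\beta$ shifts its mean by $\pm b$. These entries contribute $O(nTb^2)$. The readings of $\hat Y$ contribute at most $1$ in total, by Lemma 2(c).

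It remains to consider the readings of $Y(a)-c(a)$. Except with probability $Me^{-\Omega(L^4)}\le p$, every $\hat Y(a)$ that is read has size at most $L^2$. The likelihood of such a reading varies by a factor $1+o(1)$ as $Y(a)$ ranges over $[0,\sigma]$. So each reading of $Y(a)-c(a)$ is nonzero with probability at most $3p$.

Since $t$ takes $n+1$ values, there are at most $(n+1)(L^3+1)$ possible nonzero readings. Compare with the law that puts mass $1-p$ on zero and spreads the rest evenly. This shows that each reading contributes $O(pL)$. By (3) and (7),
$$I(\beta;\mathcal V)=O\big(nTb^2+1+pTL^2/n\big)=O(n/L^{26}).$$

By data processing, an event that has probability at most $q$ when $\beta$ and $\mathcal V$ are independent has true probability at most $(I(\beta;\mathcal V)+\ln2)/\ln(1/q)$. It therefore suffices to bound the failure probability by $e^{-\Omega(n/L^{24})}$ when $\beta$ is independent of $\mathcal V$.

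The view determines $O$ and $\psi$. By Hoeffding's inequality, each of the at most $T+1$ claims about $t$ then fails with probability at most $2e^{-2h^2/b^2}=2e^{-2n/L^{24}}$.

For the last claim, write
$$K_i=-\sum_a\big(\psi(a)+\psi(a\oplus i)\big)\,a^iU^i(a)=K_i^*-m_i\beta_i.$$
Here $K_i^*$ is determined by $\mathcal V$, and $m_i$ is the sum of $\psi(a)+\psi(a\oplus i)$ over the unread entries $U^i(a)$.

Let $\omega_i\le\omega$ be the $\psi$-mass of the profiles whose edge in direction $i$ is unexposed. Each such edge has an unread entry, so $m_i\ge\omega_i$. An unopened profile has at most $\delta n$ exposed edges, so $\sum_{i\in B}\omega_i\ge\frac34n\omega$. Thus at least $n/2$ players have $m_i\ge\omega/2$.

For each of these players, one of the two values of $\beta_i$ gives $|K_i|\ge b\omega/2$. Under independence this happens for at least $n/8$ of them, except with probability $e^{-n/16}$. $\square$

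**Proposition 8** *W.h.p. there is an admissible $x$ such that $\langle x,\zeta(a)\rangle\ge2$ at every opened sink, and*
$$\mathbb E_{\psi^u}\big[\chi\cdot(2+|\langle x,\zeta\rangle|)\big]\le pL.$$

**Proof.** After the run, draw $a^*\sim\psi^u$ and read $\hat Z(a^*)$. We generate the variables by deferred decisions. The values $\hat Z=(\hat Z_0,\hat Z')$, in order of first reading, come from a list of $M$ independent samples. When $a$ is opened, $\chi(a)$ is drawn from its posterior given $\hat Z(a)$. At the $j$-th opened sink, Gaussian conditioning gives
$$\zeta(a)=\alpha\hat Z'(a)+\alpha'\eta_j,\qquad\alpha=\frac{\sigma}{\tau^2+\sigma^2}\le1,\qquad\alpha'=\frac{\tau}{\sqrt{\tau^2+\sigma^2}}\in[\tfrac12,1].\tag{9}$$
Here $\eta_1,\eta_2,\dots$ is a second list, of independent $N(0,I_k)$ vectors, independent of the first.

Except with probability $e^{-\Omega(L^4)}$, every entry of the first list satisfies
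$$|\hat Z_0|\le L^2,\qquad\|\hat Z'\|^2\le(\tau^2+\sigma^2)(k+L^2\sqrt k).$$
Put $v=\sigma^2/\tau^2$. For such an entry, the log-likelihood ratio of sink against non-sink is at most
$$\frac{2\sigma L^2}{\tau^2}-\frac k2\ln(1+v)+\frac v2\big(k+L^2\sqrt k\big)\ \le\ \frac{2\sigma L^2}{\tau^2}+\frac{kv^2}4+\frac{vL^2\sqrt k}2=o(1).$$
This is the step that requires $\sigma$ to be below $n^{-1/4}$. The posterior probability of a sink is thus at most $2p$. By (3) and (7), the expected number of opened sinks is $O(n/L^{42})$. So w.h.p. there are at most $N=\lceil n/L^{10}\rceil$ of them.

Set
$$x=\frac1{L^2\sqrt{nN}}\sum_{j=1}^N\eta_j.$$
This vector has law $N(0,I_k/(nL^4))$ and is independent of the first list. Gaussian and chi-squared tail bounds give the following, except with probability $e^{-\Omega(L^4)}$.

- The vector $x$ is admissible, since each coordinate of $\sqrt n\,H^\top(0,x)$ has variance at most $L^{-4}$.
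- We have $\|x\|\le L^{-2}$, and $|\langle x,\hat Z'\rangle|\le1$ throughout the first list.
- We have $\langle x,\eta_j\rangle\ge6$ for all $j\le N$. Indeed, when $k/2\le\|\eta_j\|^2\le n$, the $j$-th summand of $x$ contributes $\Omega(L^3)$. Given $\eta_j$, the others contribute a centred Gaussian of variance at most $L^{-4}$.

By (9), w.h.p. $\langle x,\zeta(a)\rangle\ge-1+3=2$ at every opened sink.

The profile $a^*$ is unopened. So, given the run and both lists, $(\chi(a^*),\zeta(a^*))$ still has its posterior law given $\hat Z(a^*)$. If $a^*$ is a sink, (9) holds there with a fresh Gaussian vector.

Let $V=\chi(a^*)(2+|\langle x,\zeta(a^*)\rangle|)$. When the lists satisfy the bounds above, $V$ has conditional mean at most $8p$. Bounding $\|\hat Z'(a^*)\|^2$ by the sum over the first list gives $\mathbb EV^2=O(nM)$. By Cauchy–Schwarz, the exceptional event therefore contributes at most $p$ to $\mathbb EV$. So $\mathbb EV\le9p$, and Markov's inequality completes the proof. $\square$

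**Theorem 4** *Under (2), an algorithm making at most $n^{5/4}/(\epsilon L^{60})$ queries finds an $\epsilon$-CE of the random $2n$-player game above with probability $o(1)$.*

**Proof.** Consider a simulated run satisfying Propositions 7 and 8, and take the vector $x$ of Proposition 8.

At an opened profile, $Y-t\ge c-t=2h$. At an opened sink we also have $\sigma\langle x,\zeta\rangle\ge2\sigma\ge\mu/p$. On the unopened part, $Y\ge h$ gives $\mathbb E_{\psi^u}[Y-t]\ge0$, and the sink term has $\psi^u$-mean at least $-\sigma pL$. Using (3),
$$\Psi(x)\ \ge\ 2h(1-\omega)+\omega\Big(\frac{b\sqrt n}{64}-\sigma pL\Big)\ =\ 2h(1-\omega)+\omega h\Big(\frac{L^{12}}{64}-L^{11}\Big)\ \ge\ 2h.$$

In such a run, (8) is correct at every opened profile. The run therefore coincides with that of the exact simulator of Proposition 6. The existence of an admissible $x$ with $\Psi(x)\ge2h$ depends only on the hidden variables and the answers, so it holds w.h.p. in the real game too. By Proposition 5, w.h.p. $\psi$ is not an $\epsilon$-CE. $\square$

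### 3.3 Proof of Theorem 1

For the upper bound, apply Theorem 3 with $m=2$ and accuracy $\epsilon/2$, stopping at three times the bound on its expected cost. If $\epsilon\le n^{-3/4}$, then $n^2\le n^{5/4}/\epsilon$, and we use the better of this algorithm and Proposition 1. Otherwise $\log n/\epsilon^2=O(n^{5/4}/\epsilon)$, and Proposition 1 suffices.

For the lower bound, taking $\epsilon_0$ small forces $n$ to be large. If $n\ge\epsilon^{-4}$, Theorem 2 gives $\Omega(\log n/\epsilon^2)$.

Otherwise $\log n=O(\log(1/\epsilon))$. Let $n'=\min\{\lfloor n/2\rfloor,\lfloor\epsilon^{-4/5}\rfloor\}$, which satisfies (2). Pad the $2n'$-player game of Theorem 4 with players who receive zero and affect nobody. An $\epsilon$-CE of the padded game projects to one of the original. Hence
$$\mathrm{QC}(n,\epsilon)=\Omega\big(\min\{\epsilon^{-2},\,n^{5/4}/\epsilon\}\big/\log^{60}(1/\epsilon)\big),$$
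which implies the stated bound. $\square$

## 4 Further work

The logarithmic gap in Theorem 1 remains for $n<\epsilon^{-4}$. Some lower limit on $\epsilon$ is necessary, since $2^n$ queries always suffice, but our proof does not reach $\epsilon=2^{-\Omega(n)}$. We do not know whether the dependence on $m$ in Theorem 3 is optimal. We have also not analysed running time: SCREENED CUTS uses exact means and covariances, which an efficient implementation would have to approximate.

## A Proof of Lemma 1

This is the usual random construction of a well-spread subspace, an idea going back to Kashin. We use [19, Corollary 5.35]: except with probability $2e^{-s^2/2}$, all singular values of an $N\times k$ standard Gaussian matrix lie between $\sqrt N-\sqrt k-s$ and $\sqrt N+\sqrt k+s$.

Let $\Gamma$ have $k$ independent rows, each standard Gaussian in $\mathbf 1^\perp\subset\mathbb R^n$. For small $\delta$, its least singular value is w.h.p. at least $\sqrt n/2$.

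For a set $S$ of at most $2\delta n$ columns, the rows of $\Gamma_S$ are independent Gaussians with a common covariance at most $I$. Hence
$$\|\Gamma_S\|\le\big(\sqrt\delta+\sqrt{2\delta}+\tfrac1{100}\big)\sqrt n,$$
except with probability $2e^{-n/20000}$. For small $\delta$, a union bound makes this hold for every such $S$.

Let $H$ consist of the row $\mathbf 1/\sqrt n$ followed by $(\Gamma\Gamma^\top)^{-1/2}\Gamma$. Its rows are orthonormal, and for small $\delta$,
$$\|H_S\|\le\sqrt{2\delta}+2\big(\sqrt\delta+\sqrt{2\delta}+\tfrac1{100}\big)\le\tfrac1{10}.\qquad\square$$

## B Proof of Lemma 2

We use moment matching, a standard tool for statistical lower bounds (see [8]). Put $J=L^3$. Choose $x_0,\dots,x_J\in[3h,\sigma]$ to maximize the absolute value of their Vandermonde determinant. Their Lagrange polynomials $q_j$ then satisfy $|q_j|\le1$ on $[3h,\sigma]$.

Let $\Lambda$ be the maximum of $|q_j|$ on $[0,\sigma]$. Markov's inequality for polynomials gives $|q_j'|\le2J^2\Lambda/\sigma$ on that interval, so $\Lambda\le1+6J^2h\Lambda/\sigma$. Since $h/\sigma=pL^{-10}$, we get $\Lambda\le2$. Therefore, for $c\in[h,3h]$,
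$$|q_j(c)-q_j(3h)|\le8J^2h/\sigma\le p/(J+1).$$

Let $\pi_c$ put mass $1-p$ on $c$ and, for each $j$, mass
$$\frac p{J+1}-(1-p)\big(q_j(c)-q_j(3h)\big)\ \ge\ 0$$
on $x_j$. By Lagrange interpolation, every polynomial $f$ of degree at most $J$ satisfies
$$\int f\,d\pi_c=(1-p)f(3h)+\frac p{J+1}\sum_jf(x_j).$$
So $\pi_c$ is a probability distribution whose first $J$ moments do not depend on $c$. Its mean is at most $3h+p\sigma\le2p\sigma$. This proves (a) and (b).

For (c), rescale by $y\mapsto(y-2h)/\tau$, so that all supports lie in $[-1,1]$. Let $m_j(c)$ be the rescaled moments, and let $f_c$ be the density after convolution with the standard Gaussian density $\phi$. Then $f_{2h}\ge\phi/2$. Also $f_c/\phi=\sum_jm_j(c)\,\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\phi$ with squared norms $j!$. Hence
$$\mathrm{KL}(f_c\,\|\,f_{2h})\le\int\frac{(f_c-f_{2h})^2}{f_{2h}}\le2\sum_{j>J}\frac{(m_j(c)-m_j(2h))^2}{j!}\le8\sum_{j>J}\frac1{j!}\le\frac1M.\qquad\square$$
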